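# Deep Spectral Truncation Models: The Statistical Cost of Noncommutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral truncation replaces the pointwise product of functions on the torus $\mathbb T^d$ by a noncommutative product of Toeplitz matrices. We ask how many samples this costs when the factors are learned. We consider products of $L$ functions from the unit balls of reproducing kernel Hilbert $C^*$-modules with normalized kernels, and bounded Lipschitz losses averaged over the torus. For $N$ samples and every $\eta>0$, we prove a generalization bound of order $L^{5/2}N^{-1/\max\{2,d\}+\eta}$, uniformly in the truncation parameter $n$. No bound that is polynomial in $L$ and uniform in $n$ has a better exponent. More precisely, let $d\ge2$, let $n$ be a power of two, and let $L$ be a suitable power of $\log N$. Then the worst-case generalization error is $\min\{n^{d/2-1}N^{-1/2},N^{-1/d}\}$ up to factors $N^{\pm\eta}$, and for $n\ge N^{1/d}$ this is also the minimax excess risk. Thus, deep truncated products keep the exponent $1/2$ of commutative products in dimensions one and two, and lose it from dimension three on.

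**Keywords:** Kernel methods, $C^*$-algebra, Spectral truncation, Minimax rate, Locally decodable code

## 1 Introduction

Kernel methods for function-valued outputs are usually built on operator-valued kernels (Álvarez et al., 2012; Kadri et al., 2016). Reproducing kernel Hilbert $C^*$-modules (RKHMs) offer another approach, in which outputs lie in a $C^*$-algebra and can be multiplied (Hashimoto et al., 2021). For continuous functions, this product is pointwise and does not couple different points. Hashimoto et al. (2026) obtained such coupling from spectral truncation (Connes and van Suijlekom, 2021). They compress each factor to a Toeplitz matrix, multiply the matrices, and convert the result into a function.

They proved a generalization bound for a fixed kernel of this kind and interpreted the truncation parameter $n$ as a regularizer. They also proposed a combined model, the pointwise product of $L$ learned functions, and left its generalization for future work. In both constructions, the noncommutative product lies inside a kernel that is fixed before learning. The analysis at each point is therefore that of a scalar kernel machine.

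Less is known when the learned objects do not commute. The bounds for matrix-valued RKHMs grow with the matrix size (Hashimoto et al., 2023a,b). Vector contraction inequalities likewise give bounds that grow with the number of outputs (Maurer, 2016; Foster and Rakhlin, 2019). These results do not decide whether a deep noncommutative model can be learned at all resolutions from a number of samples polynomial in its depth.

In this work, we answer this question for the model that joins the two constructions: $L$ learned functions multiplied by the truncated product. The answer is positive, but the optimal rate depends on the dimension $d$ of the domain. Table 1 summarizes the results.

**Table 1.** Worst-case generalization error for normalized factors, up to constants depending on $d$ and $\eta$. Here $\bar d=\max\{2,d\}$.

| Model and argument | Bound |
|---|---|
| Commutative product ($n=1$ or $n=\infty$) | at most $N^{-1/2}$ |
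| Truncated product, Fejér kernel argument | at most $(L+1)^{dL}N^{-1/2}$ |
| **Truncated product, Theorem 3** | at most $L^{1+3/\bar d}N^{-1/\bar d+\eta}$ |
| **Truncated product, Theorem 7** (dyadic $n\ge N^{1/d}$, polylogarithmic $L$) | at least $N^{-1/\bar d-\eta}$ |

The exponent is explained by a surface-to-volume ratio. Cutting the model into independent blocks of $T^d$ resolution cells changes its output by about $L/T$ on average, and each block has complexity about $T^d$. A multiscale argument then gives the exponent familiar from empirical measures (Dudley, 1969).

For the converse, we show that a few truncated products can move about $T^{d-1}$ signals across a block simultaneously. We use these signals to decode a locally decodable code (Katz and Trevisan, 2000). The idea that such codes obstruct uniform convergence is due to Briët et al. (2012, 2019).

Our contributions are the following.

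- We prove a generalization bound for normalized truncated products that is polynomial in $L$ and uniform in $n$ (Theorem 3).
- For dyadic $n$ and polylogarithmic depth, we match its dependence on $n$ and $N$ up to $N^\eta$ (Theorem 7).
- For large dyadic $n$, we show that $L^{\Omega(d)}$ samples are needed even at constant accuracy (Theorem 8).

Section 2 fixes notation, and Section 3 introduces the model. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses limitations. The proofs are in Appendix A.

## 2 Preliminaries

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathcal A=C(\mathbb T^d)$, with the supremum norm $\|\cdot\|_{\mathcal A}$. Integrals use the normalized Haar measure. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the operator and trace norms. Positive constants $c,C$ depend only on $d$ and, where it occurs, $\eta$. Suprema over function classes are assumed measurable.

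### 2.1 Reproducing kernel Hilbert $C^*$-modules

A positive definite kernel $k:\mathcal X\times\mathcal X\to\mathcal A$ generates an RKHM $\mathcal M_k$. It has an $\mathcal A$-valued inner product with $f(x)=\langle k(\cdot,x),f\rangle_k$, and the norm $\|f\|_k=\|\langle f,f\rangle_k\|_{\mathcal A}^{1/2}$. We call $k$ *normalized* if $\|k(x,x)\|_{\mathcal A}\le1$ for all $x$. The Cauchy–Schwarz inequality then gives
$$|f(x)(t)|^2\le\langle f,f\rangle_k(t)\qquad(t\in\mathbb T^d).\tag{1}$$

### 2.2 Truncation maps

Let $\Lambda_n=\{0,\dots,n-1\}^d$ and $u_z=n^{-d/2}(\mathrm e^{-\mathrm ij\cdot z})_{j\in\Lambda_n}$. Define
$$R_n(h)=n^d\int h(t)\,u_tu_t^*\,\mathrm dt,\qquad S_n(A)(z)=\langle u_z,Au_z\rangle .$$
Thus, $R_n(h)$ is the Toeplitz matrix $(\hat h(j-l))_{j,l\in\Lambda_n}$. The map $(Wv)(t)=n^{d/2}\langle u_t,v\rangle$ is an isometry into $L^2(\mathbb T^d)$, and $R_n(h)=W^*M_hW$, where $M_h$ is multiplication by $h$. Both $R_n$ and $S_n$ are contractions, and
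$$\int S_n(A)=n^{-d}\operatorname{tr}A,\qquad \|S_n(A)\|_{L^1}\le n^{-d}\|A\|_1.\tag{2}$$

For a *site* $a\in\Lambda_n$, put $t_a=2\pi a/n$ and $\xi_a=u_{t_a}$. The vectors $\xi_a$ form an orthonormal basis.

If $n=mT$, grouping the indices modulo $m$ gives
$$R_n(h(m\,\cdot))=R_T(h)\otimes I,\qquad S_n(A\otimes I)(z)=S_T(A)(mz).\tag{3}$$

### 2.3 Existing probabilistic tools

Besides symmetrization and McDiarmid's inequality, we use two results. Here $\gamma$ is a standard Gaussian vector.

**Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For a seminorm $p$ on $\mathbb R^D$, the Euclidean ball of radius $r$ is covered by at most $\exp(Cr^2(\mathrm Ep(\gamma))^2/\epsilon^2)$ balls of $p$-radius $\epsilon$.

**Gaussian matrix series** (Tropp, 2015, Theorem 4.1.1). If $m\times m$ matrices $A_r$ satisfy $\sum_rA_r^*A_r\le VI$ and $\sum_rA_rA_r^*\le VI$, then $\mathrm E\|\sum_r\gamma_rA_r\|_{\rm op}\le\sqrt{2V\log(2m)}$.

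## 3 Deep Model with Spectral Truncation

**Definition 1.** Let $k_1,\dots,k_L$ be normalized $\mathcal A$-valued positive definite kernels. The class $\mathcal F_{n,L}$ consists of the maps
$$F(x)=S_n\big(R_n(f_1(x))\cdots R_n(f_L(x))\big),\qquad f_j\in\mathcal M_{k_j},\quad\|f_j\|_{k_j}\le1 .$$

Let $g:\mathbb C\times\mathbb C\to[0,1]$ be measurable and $1$-Lipschitz in its first argument. For a random pair $(X,Y)$ in $\mathcal X\times\mathcal A$, the risk is
$$\mathcal R(F)=\mathrm E\int g\big(F(X)(z),Y(z)\big)\,\mathrm dz .$$
Let $\hat{\mathcal R}$ be its empirical version on $N$ independent samples. The *generalization error* is $\sup_{F\in\mathcal F_{n,L}}|\mathcal R(F)-\hat{\mathcal R}(F)|$.

All our lower bounds hold in the following *linear setting*. An input is a tuple $x=(x^1,\dots,x^L)$ of functions in the unit ball of $\mathcal A$, and $k_j(x,y)=x^j\overline{y^j}$. The class then contains the maps
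$$x\mapsto S_n\big(R_n(c_1x^1)\cdots R_n(c_Lx^L)\big),\qquad\|c_j\|_{\mathcal A}\le1.\tag{4}$$
The outputs satisfy $\|Y\|_{\mathcal A}\le1$, and $\mathcal R(F)=\mathrm E\|F(X)-Y\|_{L^2}^2$. On $\mathcal F_{n,L}$, this is four times a risk of the preceding type. Inserting factors equal to $1$ extends any construction of the form (4) to all larger depths.

### 3.1 Connection with existing models

The product kernel of Hashimoto et al. (2026) has the form in Definition 1, with $L=2q$ and each $f_j$ a kernel section. Here we allow the factors to be learned.

**The commutative cases.** For $n=1$, the model is the product of the averages of the $f_j(x)$. As $n\to\infty$, it converges to $\prod_jf_j(x)$ by their convergence theorem, which recovers their combined model.

For fixed $t_1,\dots,t_L$, the function $x\mapsto\prod_jf_j(x)(t_j)$ lies in the unit ball of a scalar reproducing kernel Hilbert space whose kernel is bounded by $1$. Contraction at each $z$ (Maurer, 2016) therefore bounds the expected generalization error by $CN^{-1/2}$ in both cases.

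**The case $1<n<\infty$.** We have $F(x)(z)=\int\prod_jf_j(x)(t_j)\,\Theta_z(t)\,\mathrm dt$, where
$$\Theta_z(t)=n^{dL}\langle u_z,u_{t_1}\rangle\langle u_{t_1},u_{t_2}\rangle\cdots\langle u_{t_L},u_z\rangle$$
is their polyhedral Fejér kernel. The same argument gives the bound $C\|\Theta_z\|_{L^1}N^{-1/2}$.

For $p=1+1/L$, the Dirichlet kernel satisfies $\|\sum_{j<n}\mathrm e^{\mathrm ijt}\|_{L^p}^p\le(L+1)n^{1/L}$. Young's inequality then yields $\|\Theta_z\|_{L^1}\le(L+1)^{dL}$. Hence the rate is $N^{-1/2}$ for each fixed depth, but this bound is already vacuous at $L\approx\log N$.

### 3.2 Representation power

The commutative model lies in the unit ball of a single RKHM with a normalized kernel. In contrast, no fixed kernel is a good substitute for the truncated model.

**Proposition 2.** *Consider the linear setting with $n$ even and $m=\lfloor\sqrt L/10\rfloor\ge1$. There are an input distribution and $2^m$ noiseless targets in $\mathcal F_{n,L}$ with the following property. Every estimator that is linear in the observed outputs has expected risk at least $(1-N2^{-m})/4$ on one of these targets.*

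This includes ridge regression with any fixed operator-valued or $\mathcal A$-valued kernel. The proof uses the known dimension argument for parities, applied to quantum circuits by Jerbi et al. (2023).

## 4 Generalization Bound

With $\bar d=\max\{2,d\}$, put
$$\rho_d(n,M)=M^{-1/2}\min\{n,M^{1/d}\}^{\bar d/2-1}.$$
This equals $M^{-1/2}$ for $d\le2$, and $\min\{n^{d/2-1}M^{-1/2},M^{-1/d}\}$ for $d\ge2$.

**Theorem 3.** *Let $\eta>0$. For all $n,L,N$, all kernels and losses as in Section 3, all distributions, and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{F\in\mathcal F_{n,L}}|\mathcal R(F)-\hat{\mathcal R}(F)|\le CN^\eta L\,\rho_d\Big(n,\frac N{L^3}\Big)+\sqrt{\frac{\log(1/\delta)}{2N}} .$$

The first term is at most $CN^\eta L^{5/2}\rho_d(n,N)$. For every $n$, empirical risk minimization reaches expected excess risk $\epsilon\in(0,1)$ from $C\big(L^3(L/\epsilon)^{\bar d}\big)^{1+\eta}$ samples.

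The proof rests on two lemmas. The first shows that an $m\times m$ corner of a learned factor has entropy nearly linear in $m$.

**Lemma 4.** *Let $k$ be normalized, let $x_1,\dots,x_N\in\mathcal X$, and let $P$ be an orthogonal projection of rank $m$ on $\mathbb C^{\Lambda_n}$. For $0<\epsilon\le1$, the unit ball of $\mathcal M_k$ contains an $\epsilon$-net for the seminorm $\max_i\|PR_n(f(x_i))P\|_{\rm op}$ whose log-cardinality is at most $Cm\log(2mN)/\epsilon^2$.*

The second controls the effect of cutting the domain. A *block* $B\subseteq\Lambda_n$ is a product of integer intervals. Set
$$P_B=\sum_{a\in B}\xi_a\xi_a^*,\qquad\tilde B=\bigcup_{a\in B}\big(t_a+[-\pi/n,\pi/n)^d\big).$$
For $\mathbf h=(h_1,\dots,h_L)$, set
$$F_B[\mathbf h]=S_n\Big(\prod_{j=1}^LP_BR_n(h_j)P_B\Big).$$
Given a partition of $B$ into blocks $B'$, let $F_B^-[\mathbf h]$ equal $F_{B'}[\mathbf h]$ on $\tilde B'$. Define $D[\mathbf h]=F_B[\mathbf h]-F_B^-[\mathbf h]$ on $\tilde B$.

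**Lemma 5.** *Suppose that the partition has at most $p$ blocks, with sides at most $T$. Put $\theta=pn^{-d}T^{d-1}\log(2T)$. If $\|h_j\|_{\mathcal A}\le1$ for all $j$, then*
$$\|D[\mathbf h]\|_{L^1(\tilde B)}\le CL\theta.\tag{5}$$
*If also $\|h_j'\|_{\mathcal A}\le1$ and $\|P_BR_n(h_j-h_j')P_B\|_{\rm op}\le3\cdot2^{-r}$ for all $j$ and an integer $r\ge1$, then*
$$\|D[\mathbf h]-D[\mathbf h']\|_{L^1(\tilde B)}\le CL^2\theta\,r2^{-r}.\tag{6}$$

The logarithmic boundary term is classical in time–frequency limiting (Landau and Widom, 1980). We derive it from a multipole expansion (Greengard and Rokhlin, 1987). Estimate (6) is what gives the sharp exponent: it says that the correction $D$ is both small and insensitive to the learned factors.

**Remark 6.** Theorem 3 fails for products of unrestricted contractions. Let $X_i$ flip the $i$th bit on $(\mathbb C^2)^{\otimes K}$, and let $Z_\tau=\bigotimes_i\operatorname{diag}(1,\tau_i)$ for $\tau\in\{\pm1\}^K$. Then $X_iZ_\tau X_iZ_\tau=\tau_iI$. Four factors thus fit arbitrary signs on arbitrarily many inputs.

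## 5 Optimality of the Bound

**Theorem 7.** *Let $\eta>0$ and $N\ge2$. Consider the linear setting with $n$ a power of two and $L\ge C(\log2N)^C$.*

*(a) There is a distribution for which*
$$\mathrm E\sup_{F\in\mathcal F_{n,L}}|\mathcal R(F)-\hat{\mathcal R}(F)|\ge cN^{-\eta}\rho_d(n,N).$$

*(b) Let $d\ge2$ and $n\ge N^{1/d}$. For every algorithm returning a map $\hat F:\mathcal X\to L^2(\mathbb T^d)$, there is a distribution for which*
$$\mathrm E\,\mathcal R(\hat F)-\inf_{F\in\mathcal F_{n,L}}\mathcal R(F)\ge cN^{-1/d-\eta}.$$

Theorems 3 and 7 identify the regularizing effect of $n$ at these depths, up to factors $N^{\pm\eta}$. For $d\le2$, the worst-case error does not depend on $n$. For $d\ge3$, it grows like $\sqrt{n^{d-2}/N}$ until $n\approx N^{1/d}$, and then stays at $N^{-1/d}$.

The dimension also enters the dependence on depth.

**Theorem 8.** *Consider the linear setting with $n\ge L$ a power of two. If $1\le N\le cL^{d/4}$, then every algorithm has expected excess risk at least $1/4$ for some distribution.*

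To prove these theorems, we build unitary matrices from truncated products. A *gate* is a matrix $\mathrm e^{\mathrm iR_n(h)}$ with $h$ real and $\|h\|_{\mathcal A}\le1$. Both $R_n(\mathrm e^{\mathrm ih/r})$ and $\mathrm e^{\mathrm iR_n(h)/r}$ are contractions within $1/(2r^2)$ of $I+\mathrm iR_n(h)/r$. Therefore
$$\big\|R_n(\mathrm e^{\mathrm ih/r})^r-\mathrm e^{\mathrm iR_n(h)}\big\|_{\rm op}\le1/r.\tag{7}$$
This is the quantum Zeno approximation (Misra and Sudarshan, 1977). It reproduces a product of $G$ gates to accuracy $\epsilon$ at depth $G\lceil G/\epsilon\rceil$.

**Lemma 9.** *Fix a coordinate direction. On each line of sites in that direction, choose at most one ordered pair $(a,b)$. There is a product of at most $C\log(2n)$ gates that maps $\xi_a$ to $\xi_b$ for all chosen pairs. Moreover, every matrix $\sum_aw_a\xi_a\xi_a^*$ with real $w_a$ equals $R_n(h)$ for a real $h$ with $\|h\|_{\mathcal A}\le5^d\max_a|w_a|$.*

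**Lemma 10.** *Let $Q\ge4$ be a power of two, let $\nu\ge1$ be an integer, and suppose that $T=Q^\nu$ divides $n$. Consider the linear setting with $L\ge CQ^{2d}\log^2T$. There are inputs $x_1,\dots,x_K$, functions $0\le y_i\le1$ in $\mathcal A$, and a number $\alpha$ with*
$$\big(T/(2\nu)^\nu\big)^d\le K\le T^d,\qquad\alpha\ge Q^{1-d}/T,\qquad\|y_i\|_{L^2}^2\ge c\alpha,$$
*such that the following holds. For every $\tau\in\{\pm1\}^K$, some $F_\tau$ of the form (4) satisfies, for all $i$,*
$$\|F_\tau(x_i)-\tau_iy_i\|_{L^2}\le\tfrac12\|y_i\|_{L^2},\qquad\tau_i\operatorname{Re}\int F_\tau(x_i)\ge c\alpha .$$

In Lemma 10, the learned coefficients store a tensor product of Reed–Muller codes. The input $x_i$ directs many signals through the codeword, and each of them recovers $\tau_i$. A whole output function then reveals only one of the $K$ stored bits.

## 6 Conclusion and Discussion

We determined the best exponent in $N$ among generalization bounds for normalized truncated products that are polynomial in depth and uniform in resolution. It is $1/2$ on one- and two-dimensional domains, such as those of time series and images, and $1/d$ in higher dimensions. For $d\ge2$, no learning algorithm improves it.

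Several questions remain. Our bounds differ by factors $N^\eta$, and Theorems 7 and 8 are worst-case statements for dyadic $n$. At constant accuracy, we locate the exponent of $L$ in the sample complexity only between $d/4$ and $\bar d+3$. Finally, empirical risk minimization over $\mathcal F_{n,L}$ is nonconvex, and we do not address its computational cost.

## Appendix A. Proofs

### Proof of Proposition 2

By (3), we may take $n=2$. The matrices $\Sigma_1=R_2(2\cos t_1)$ and $\Sigma_2=R_2(2\sin t_1)$ are anticommuting Hermitian unitaries.

Put $r=25m$, $\vartheta_0=\pi/(2r)$, and $\gamma=(1+3\vartheta_0^2)^{-1/2}$. For $|\vartheta|\le\vartheta_0$, the function $\gamma(\cos\vartheta+2\mathrm i\sin\vartheta\cos t_1)$ has norm at most $1$, and its truncation is $\gamma\mathrm e^{\mathrm i\vartheta\Sigma_1}$. The same holds for $\Sigma_2$. Hence $r$ factors produce any of $\gamma^rI$ and $\pm\gamma^r\mathrm i\Sigma_l$.

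For $b,s\in\{0,1\}^m$, we have
$$\prod_{l=1}^m(\mathrm i\Sigma_1)^{b_l}(\mathrm i\Sigma_2)^{s_l}(\mathrm i\Sigma_1)^{-b_l}(\mathrm i\Sigma_2)^{-s_l}=(-1)^{b\cdot s}I .$$
Put the factors depending on $b$ into an input $x_b$, and those depending on $s$ into the coefficients in (4). The depth is $4rm\le L$, and $\gamma^{4rm}\ge\mathrm e^{-3\pi^2/50}>1/2$. After scaling one coefficient, we obtain $F_s(x_b)=(-1)^{b\cdot s}/2$.

For uniform $b$, these $2^m$ targets are orthogonal and have squared norm $1/4$. All observed outputs are constant functions. Given the training inputs, a linear estimator therefore lies in a space of dimension at most $N$ that does not depend on $s$. By Bessel's inequality, the mean squared distance of the targets from this space is at least $(1-N2^{-m})/4$. ∎

### Proof of Theorem 3

The claim is trivial if $N<L^3$. Put $M=N/L^3\ge1$, $\rho=\rho_d(n,M)$, and $\ell=\log(3N)$.

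Fix $x_1,\dots,x_N$, and let $\mathbf f=(f_1,\dots,f_L)$ range over the product of the unit balls. For independent uniform signs $\sigma_i$ and a block $B$, define
$$\mathfrak r(B)=\sup_{g_1,\dots,g_N}\mathrm E_\sigma\sup_{\mathbf f}\frac1N\sum_{i=1}^N\sigma_i\int_{\tilde B}g_i\big(F_B[\mathbf f(x_i)](z),z\big)\,\mathrm dz\ \ge0 .$$
The outer supremum is over bounded measurable $g_i:\mathbb C\times\mathbb T^d\to\mathbb R$ that are $1$-Lipschitz in the first argument.

Symmetrization bounds the expected generalization error by $4\sup_{x_1,\dots,x_N}\mathfrak r(\Lambda_n)+2N^{-1/2}$. McDiarmid's inequality supplies the term in $\delta$. Since $\rho\ge N^{-1/2}$, it suffices to prove $\mathfrak r(\Lambda_n)\le CN^\eta L\rho$.

*Step 1: scales.* Let $T_*$ be the least power of two that is at least $\min\{n,M^{1/d}\}$. Let $b$ be the least power of two greater than $N^{\eta/2}$, and put $T_s=\min\{b^s,T_*\}$. Then $T_J=T_*$ for some $J\le2+2/\eta$.

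Let $\mathcal B_s$ be the partition of $\Lambda_n$ by the grid of mesh $T_s$. These partitions are nested. Since $T_s\le2n$, we have $|\mathcal B_s|\le(3n/T_s)^d$.

*Step 2: one scale.* Fix $B\in\mathcal B_s$. If $s\ge1$, partition it into its blocks $B'\in\mathcal B_{s-1}$. Lemma 5 applies with
$$\theta_s=n^{-d}T_s^d\,\log(2T_{s-1})/T_{s-1}.$$
If $s=0$, use no sub-blocks and set $F_B^-=0$ and $D=F_B$. Then (6) holds with $\theta_0=n^{-d}$, the measure of $\tilde B$.

Consider the pseudometric $\max_{i,j}\|P_BR_n(f_j(x_i)-f_j'(x_i))P_B\|_{\rm op}$. Since $T_s^d\le2^dN$, Lemma 4 gives $2^{-r}$-nets $\mathcal N_r$ with
$$\log|\mathcal N_r|\le CLT_s^d\ell\,4^r.$$
We take $\mathcal N_0=\{0\}$. Let $\mathbf f_r\in\mathcal N_r$ be nearest to $\mathbf f$, and let $r_0=\lceil\log_2(2N)\rceil$. Suppress $x_i$ and $z$ from the notation, and write $F^-=F_B^-[\mathbf f]$. Since $D[0]=0$,
$$\begin{aligned}g_i(F_B[\mathbf f])={}&g_i(F^-)+\sum_{r=1}^{r_0}\big\{g_i(F^-+D[\mathbf f_r])-g_i(F^-+D[\mathbf f_{r-1}])\big\}\\&+\big\{g_i(F^-+D[\mathbf f])-g_i(F^-+D[\mathbf f_{r_0}])\big\}.\end{aligned}$$
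The first term contributes at most $\sum_{B'}\mathfrak r(B')$ to $\mathfrak r(B)$. By (6), the last contributes at most $CL^2\theta_s\ell/N$.

For the $r$th middle term, fix $(\mathbf p,\mathbf q)\in\mathcal N_r\times\mathcal N_{r-1}$ at distance at most $3\cdot2^{-r}$, and put
$$Z_{\mathbf p,\mathbf q}=\sup_{\mathbf f}\frac1N\sum_i\sigma_i\int_{\tilde B}\big\{g_i(F_B^-[\mathbf f]+D[\mathbf p])-g_i(F_B^-[\mathbf f]+D[\mathbf q])\big\}.$$
The integrand is a fixed $2$-Lipschitz function of $F_B^-[\mathbf f]$. Splitting the integral over the sub-blocks gives $\mathrm EZ_{\mathbf p,\mathbf q}\le2\sum_{B'}\mathfrak r(B')$.

By (6), each integral has modulus at most $\Delta_r=CL^2\theta_sr2^{-r}$. The bounded differences inequality shows that $Z_{\mathbf p,\mathbf q}-\mathrm EZ_{\mathbf p,\mathbf q}$ is sub-Gaussian with variance proxy $\Delta_r^2/N$. Therefore
$$\mathrm E\max_{\mathbf p,\mathbf q}Z_{\mathbf p,\mathbf q}\le2\sum_{B'}\mathfrak r(B')+C\Delta_r\sqrt{LT_s^d\ell\,4^r/N}.$$
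Summing over $r$ yields
$$\mathfrak r(B)\le C\ell\sum_{B'}\mathfrak r(B')+C\ell^{5/2}L\,\theta_s\sqrt{T_s^d/M}.\tag{8}$$

*Step 3: summation.* Let $\mathfrak r_s=\sum_{B\in\mathcal B_s}\mathfrak r(B)$ and $\mathfrak r_{-1}=0$. We have
$$|\mathcal B_s|\theta_s\le C\ell N^{\eta/2}/T_s,\qquad T_s^{d/2-1}M^{-1/2}\le C\rho .$$
Thus (8) gives
$$\mathfrak r_s\le C\ell\,\mathfrak r_{s-1}+C\ell^{7/2}N^{\eta/2}L\rho .$$
Since $J$ is bounded in terms of $\eta$, we obtain $\mathfrak r_J\le CN^\eta L\rho$.

If $T_*\ge n$, then $\mathfrak r_J=\mathfrak r(\Lambda_n)$ and we are done. Otherwise, $n>T_*\ge M^{1/d}$, so $1/T_*\le\rho$. Applying (5) to $\Lambda_n$ with the partition $\mathcal B_J$ gives $\mathfrak r(\Lambda_n)\le\mathfrak r_J+CL\ell/T_*$, which completes the proof. ∎

### Proof of Lemma 4

Put $\omega(t)=n^d\|Pu_t\|^2$, so that $\int\omega=m$. Let $\mathcal H$ be the Hilbert space obtained from $\mathcal M_k$ with the form $\int\langle f,f'\rangle_k(t)\,\omega(t)\,\mathrm dt$. The unit ball of $\mathcal M_k$ maps into the ball of radius $\sqrt m$ in $\mathcal H$. By (1), each evaluation $f\mapsto f(x_i)$ is a contraction from $\mathcal H$ to $L^2(\omega)$.

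For a unit vector $v$ in the range of $P$,
$$PR_n(h)v=\int h(t)\,\frac{\langle u_t,v\rangle Pu_t}{\|Pu_t\|^2}\,\omega(t)\,\mathrm dt,$$
where the integrand is zero if $\omega(t)=0$. As a map of $h\in L^2(\omega)$, this has squared Hilbert–Schmidt norm $n^d\int|\langle u_t,v\rangle|^2\,\mathrm dt=1$. The same holds for $h\mapsto\overline{PR_n(h)^*v}$, since $R_n(h)^*=R_n(\bar h)$.

Let $\Phi(f)=\bigoplus_iPR_n(f(x_i))P$, regarded as a matrix of size $mN$. Choose an orthonormal basis $(\phi_r)$ of the finite-dimensional space $(\ker\Phi)^\perp$. The Hilbert–Schmidt bounds give
$$\sum_r\Phi(\phi_r)^*\Phi(\phi_r)\le I,\qquad\sum_r\Phi(\phi_r)\Phi(\phi_r)^*\le I .$$
The vectors $\phi_r,\mathrm i\phi_r$ form a real orthonormal basis. The bound for Gaussian matrix series thus gives $\mathrm E\|\Phi(\gamma)\|_{\rm op}\le2\sqrt{\log(2mN)}$.

Apply the dual Sudakov inequality with radius $\sqrt m$ and accuracy $\epsilon/2$. From each covering ball that meets the image of the unit ball of $\mathcal M_k$, choose one point of that unit ball. These points form the required net. ∎

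### Proof of Lemma 5

Call an operator $Z$ *$\beta$-thin* if, for every integer $r\ge0$, it is within trace-norm distance $2^{-r}\beta$ of an operator of rank at most $r\beta$. Separating the largest singular values gives
$$\|Z\|_1\le\beta\,(r\|Z\|_{\rm op}+2^{-r}).\tag{9}$$
The parameters $\beta$ add under sums. Adjoints and multiplication by contractions preserve thinness. Tensoring with a contraction of rank at most $m$ multiplies $\beta$ by $m$.

*Step 1: an interval.* Let $d=1$ and $I=\{a_0,\dots,a_1\}$ with $|I|\le T$. We show that $1_{\tilde I^c}WP_I$ is $C\log(2T)$-thin. With $\zeta_a=\mathrm e^{\mathrm it_a}$,
$$(W\xi_a)(t)=n^{-1/2}(\mathrm e^{\mathrm int}-1)\frac{\zeta_a}{\mathrm e^{\mathrm it}-\zeta_a}.$$
Put $\delta_a=\frac12+\min\{a-a_0,a_1-a\}$. Working inward from both ends, split $I$ into $O(\log2T)$ intervals $J$, each containing a point $b$ with $|a-b|\le\delta_b/4$ for all $a\in J$.

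For $a\in J$ and $t\notin\tilde I$, we have $|\mathrm e^{\mathrm it}-\zeta_b|\ge4\delta_b/n$ and $|\zeta_a-\zeta_b|\le2\delta_b/n$. The expansion
$$\frac1{\mathrm e^{\mathrm it}-\zeta_a}=\sum_{l\ge0}\frac{(\zeta_a-\zeta_b)^l}{(\mathrm e^{\mathrm it}-\zeta_b)^{l+1}}$$
expresses $1_{\tilde I^c}WP_J$ as a sum of operators of rank at most one. We have $|J|\le3\delta_b$ and $\int_{\tilde I^c}|\mathrm e^{\mathrm it}-\zeta_b|^{-2}\,\mathrm dt\le Cn/\delta_b$. Hence the $l$th term has norm at most $C2^{-l}$. Summing over $J$ proves the assertion.

*Step 2: a block.* For $B'=I_1\times\dots\times I_d$, split $\tilde B'^c$ according to the first coordinate that leaves its interval. Both $W$ and $P_{B'}$ are tensor products. By Step 1, the operator $Z_{B'}=1_{\tilde B'^c}WP_{B'}$ is therefore $CT^{d-1}\log(2T)$-thin.

*Step 3: one factor.* Let $\mathcal E(A)=\sum_{B'}P_{B'}AP_{B'}$, which is contractive in the operator norm. Put $Z=\sum_{B'}Z_{B'}$ and $W_0=\sum_{B'}1_{\tilde B'}WP_{B'}$. Then $W_0$ is a contraction, and $WP_B=W_0+Z$. For $A=P_BR_n(h)P_B$, we obtain
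$$A-\mathcal E(A)=Z^*M_hWP_B+W_0^*M_hZ-\sum_{B'}P_{B'}W^*M_hZ_{B'}.$$
Thus $A-\mathcal E(A)$ is $Cn^d\theta$-thin whenever $\|h\|_{\mathcal A}\le2$. By (9),
$$n^{-d}\|A-\mathcal E(A)\|_1\le C\theta\,(r\|A\|_{\rm op}+2^{-r})\qquad(r\ge0).\tag{10}$$

*Step 4: the product.* Let $A_j=P_BR_n(h_j)P_B$. On $\tilde B$,
$$D[\mathbf h]=S_n\Big(\prod_jA_j-\prod_j\mathcal E(A_j)\Big)+\sum_{B'}1_{\tilde B'^c}F_{B'}[\mathbf h].$$
We have $|F_{B'}[\mathbf h](z)|\le\|P_{B'}u_z\|^2\prod_j\|A_j\|_{\rm op}$, and
$$\int_{\tilde B'^c}\|P_{B'}u_z\|^2\,\mathrm dz=n^{-d}\operatorname{tr}(Z_{B'}^*Z_{B'})\le n^{-d}\|Z_{B'}\|_1 .$$
Telescoping the products and using (2) therefore gives
$$\|D[\mathbf h]\|_{L^1(\tilde B)}\le n^{-d}\sum_j\|A_j-\mathcal E(A_j)\|_1\prod_{l\ne j}\|A_l\|_{\rm op}+C\theta\prod_l\|A_l\|_{\rm op}.\tag{11}$$
Taking $r=0$ in (10) proves (5).

By multilinearity, $D[\mathbf h]-D[\mathbf h']$ is a sum of $L$ terms, each having one argument $h_j-h_j'$. Apply (11) to each term. Use (10) with the given $r$ for that argument, and with $r=0$ for the others. Each term is at most $CL\theta r2^{-r}$, which proves (6). ∎

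### Proof of Theorem 7

We first derive two bounds from the conclusion of Lemma 10, assuming $K\le N$.

For (a), let $X$ be uniform on $x_1,\dots,x_K$, and let $Y$ be an independent uniform sign, viewed as a constant function. Let $Z_i$ be the sum of the observed signs at $x_i$, and choose $\tau$ with $\tau_iZ_i=|Z_i|$. Then $\mathcal R(-F_\tau)=\mathcal R(F_\tau)$, whereas
$$\hat{\mathcal R}(-F_\tau)-\hat{\mathcal R}(F_\tau)\ge\frac{4c\alpha}N\sum_i|Z_i| .$$
Since $\mathrm EZ_i^2=N/K$ and $\mathrm EZ_i^4\le4(N/K)^2$, Hölder's inequality gives $\mathrm E|Z_i|\ge\frac12\sqrt{N/K}$. The expected generalization error is thus at least
$$c\alpha\sqrt{K/N}.\tag{12}$$

For (b), choose $\tau$ uniformly. Give mass $1/(2N)$ to each pair $(x_i,\tau_iy_i)$, and the remaining mass to $(0,0)$. Each $x_i$ is absent from the sample with probability at least $1/2$. In that event, $\tau_i$ remains uniform given the sample, so any prediction has conditional mean squared error at least $\|y_i\|_{L^2}^2$. Hence
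$$\mathrm E\,\mathcal R(\hat F)\ge\frac1{4N}\sum_i\|y_i\|_{L^2}^2,\qquad\mathcal R(F_\tau)\le\frac1{8N}\sum_i\|y_i\|_{L^2}^2 .$$
For some $\tau$, the expected excess risk is therefore at least
$$c\alpha K/N.\tag{13}$$

We now choose the parameters, assuming $\eta\le1$ without loss of generality. Let $T_0=\min\{n,N^{1/d}\}$. Let $Q$ be the least power of two that is at least $(2\log_2(2N))^{2/\eta}$. Then $Q^{2d}\le CN^{\eta/2}$.

Constant functions provide the properties used above with $K=\alpha=1$. This proves (a) if $d=1$ or $T_0<Q$. It also proves (b) if $T_0<Q$, since $N$ is then bounded in terms of $d$ and $\eta$.

Otherwise, put $\nu=\lfloor\log_QT_0\rfloor$ and $T=Q^\nu$. Then $T_0/Q<T\le T_0$, and $T$ divides $n$. Since $2\nu\le Q^{\eta/2}$, Lemma 10 gives $T^dN^{-\eta/2}\le K\le N$ at depth at most $C(\log2N)^C$. The bound (12) is at least
$$cQ^{-2d}T_0^{d/2-1}N^{-1/2-\eta/4}\ge cN^{-\eta}\rho_d(n,N).$$
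If $n\ge N^{1/d}$, the bound (13) is at least $cQ^{-2d}T_0^{d-1}N^{-1-\eta/2}\ge cN^{-1/d-\eta}$. ∎

### Proof of Lemma 9

The case $n=1$ is trivial, so let $n\ge2$. If $h$ is real and $\|h\|_{\mathcal A}\le C$, then $\mathrm e^{\mathrm iR_n(h)}$ is a product of $\lceil C\rceil$ gates. In particular, scalar phases cost $O(1)$ gates.

*Step 1: diagonal matrices.* Let $\kappa_m(t)=\sum_{|l|<m}(1-|l|/m)\mathrm e^{\mathrm ilt}\ge0$ be the Fejér kernel. For $d=1$, put
$$\psi_a(t)=n^{-1}(2\kappa_{2n}-\kappa_n)(t-t_a).$$
The Fourier coefficients of $2\kappa_{2n}-\kappa_n$ equal $1$ on $[-n,n]$, so $R_n(\psi_a)=\xi_a\xi_a^*$. We also have $n^{-1}\sum_a\kappa_n(t-t_a)=1$ and $n^{-1}\sum_a\kappa_{2n}(t-t_a)=1+\cos nt$. Hence $\sum_a|\psi_a|\le5$. Tensor products prove the second assertion of the lemma.

*Step 2: a short path of projections.* Let $d=1$. For $0\le s\le1$, define $p_s,q_s\in\mathbb R^n$ by
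$$p_s(j)=\mathrm e^{-sj}+\mathrm e^{-s(n-1-j)},\qquad q_s(j)=\mathrm e^{-sj}-\mathrm e^{-s(n-1-j)} .$$
Put $v_s=p_s/\|p_s\|$ and $H_s=(p_sp_s^*-q_sq_s^*)/\|p_s\|^2$. Then
$$(H_s)_{j,l}=4\mathrm e^{-s(n-1)}\cosh(s(j-l))/\|p_s\|^2,$$
so $H_s$ is a real symmetric Toeplitz matrix. With $\mu=\min\{n,1/s\}$, geometric sums give
$$\|p_s\|^2\ge c\mu,\qquad\sum_{|l|<n}\mathrm e^{-s(n-1)}\cosh(sl)\le C\mu,\qquad\|\partial_sp_s\|\le C\mu^{3/2}.$$
The first two estimates show that $H_s=R_n(h_s)$ for a real trigonometric polynomial with $\|h_s\|_{\mathcal A}\le C$. The first and third give $\|\partial_sv_s\|\le C\mu$. Thus the path from $v_0=\xi_0$ to $v_1$ has length at most $C\log(2n)$.

Let $e_0,\dots,e_{n-1}$ be the standard basis. Put $v_\infty=(e_0+e_{n-1})/\sqrt2$ and $H_\infty=R_n(2\cos((n-1)t))$. Then
$$\langle v_1,v_\infty\rangle\ge\sqrt2/\|p_1\|\ge\sqrt{(1-\mathrm e^{-2})/2}>1/2 .$$
We can therefore join $v_0$ to $v_\infty$ by $O(\log2n)$ of these vectors, with consecutive inner products at least $1/2$. On the subspace of vectors symmetric under $j\mapsto n-1-j$, every $H_s$ acts as $v_sv_s^*$, including $s=\infty$.

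*Step 3: following the path.* Let $v,v'$ be consecutive vectors, with $\beta=\langle v,v'\rangle\ge1/2$. As $\vartheta$ varies,
$$|\langle v,\mathrm e^{\mathrm i\vartheta v'v'^*}v\rangle|=|1-\beta^2+\beta^2\mathrm e^{\mathrm i\vartheta}|$$
takes all values in $[\,|1-2\beta^2|,1]$. This interval contains $\beta$, so choose $\vartheta$ giving that value. In an orthonormal basis of $\operatorname{Span}\{v,v'\}$ beginning with $v$, the coordinates of the resulting vector have the same moduli as those of $v'$. A factor $\mathrm e^{\mathrm i\vartheta'vv^*}$ and a scalar phase turn it into $v'$. Each step thus takes $O(1)$ gates.

An exponential of $\mathrm iR_n(2\sin((n-1)t))$ rotates $v_\infty$ to $e_0$. We obtain a product $G_0$ of $O(\log2n)$ gates with $G_0\xi_0=e_0$.

The matrix $\operatorname{diag}(\mathrm e^{-\mathrm ijt_a})$ fixes $e_0$ and maps $\xi_0$ to $\xi_a$. Conjugation by it translates symbols, so it turns $G_0$ into a product of gates $G_a$ with $G_a\xi_a=e_0$. Then $G_b^*G_a\xi_a=\xi_b$.

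*Step 4: parallel lines.* For general $d$, suppose that the direction is the first coordinate. Index the lines by $a'=(a_2,\dots,a_d)$, and pad their gate sequences to a common length with identities. If line $a'$ uses $h_{a'}$ at a given step, put
$$h(t)=\sum_{a'}h_{a'}(t_1)\,\psi_{a_2}(t_2)\cdots\psi_{a_d}(t_d).$$
Then $\|h\|_{\mathcal A}\le5^{d-1}$ and $R_n(h)=\sum_{a'}R_n(h_{a'})\otimes\xi_{a'}\xi_{a'}^*$. Its exponential performs that step on all lines simultaneously. ∎

### Proof of Lemma 10

By (3), we may take $n=T$. Identify $\{0,\dots,T-1\}$ with $\mathbb F^\nu$ by any bijection, where $\mathbb F$ is the field with $Q$ elements. A site is then an element of $(\mathbb F^\nu)^d$.

*Step 1: the code.* Choose $H\subseteq\mathbb F$ with $|H|=\lceil Q/(2\nu)\rceil$. Index the inputs by $i=(i_1,\dots,i_d)\in(H^\nu)^d$. Their number $K$ satisfies the stated bounds.

Given $\tau$, interpolate a polynomial $p$ in $d\nu$ variables, of degree less than $|H|$ in each, with $p(i)=0$ if $\tau_i=1$ and $p(i)=1$ otherwise. Fix an additive character $\chi:\mathbb F\to\{\pm1\}$ with $\chi(1)=-1$, and put $w=\chi\circ p$.

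The degree of $p$ in each group of $\nu$ variables is less than $Q/2\le Q-2$. In $\mathbb F$, the sum $\sum_{\lambda\ne0}\lambda^l$ equals $1$ for $l=0$ and vanishes for $1\le l\le Q-2$. Consequently, for all $\beta_1,\dots,\beta_d\in\mathbb F^\nu$,
$$\prod_{\lambda\in(\mathbb F^\times)^d}w(i_1+\lambda_1\beta_1,\dots,i_d+\lambda_d\beta_d)=\tau_i.\tag{14}$$
The matrix $O_\tau=\sum_aw(a)\xi_a\xi_a^*$ is a product of $O(1)$ gates, by the second assertion of Lemma 9.

*Step 2: the routes.* Let $A=(T-1)/(Q-1)$. Choose nonzero representatives $\beta^{(m)}$, $m\in\mathbb Z/A\mathbb Z$, of the one-dimensional subspaces of $\mathbb F^\nu$. We use one *signal* for each $\mathbf m\in(\mathbb Z/A\mathbb Z)^d$ with $m_1+\dots+m_d=0$. In the configuration $\lambda\in(\mathbb F^\times)^d$, this signal occupies the site
$$\big(i_1+\lambda_1\beta^{(m_1)},\dots,i_d+\lambda_d\beta^{(m_d)}\big).$$
Two distinct labels $\mathbf m$ differ in at least two coordinates, and so do their sites. Hence no coordinate line contains two signals, in any configuration. By Lemma 9, changing one coordinate of $\lambda$ takes $O(\log T)$ gates.

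Enumerate $(\mathbb F^\times)^d$ cyclically. Apply $O_\tau$ once at each listed configuration, and move to the next by $d$ coordinate changes. The resulting unitary $U$ is a product of at most $CQ^d\log T$ gates. Every signal returns to its initial site and, by (14), acquires the sign $\tau_i$. If $\Pi$ is the projection onto the initial sites, then
$$U\Pi=\tau_i\Pi,\qquad\alpha:=T^{-d}\operatorname{tr}\Pi=A^{d-1}/T^d\ge Q^{1-d}/T .$$

*Step 3: the model.* Use (7) to replace $U$ by a truncated product $\tilde U$ with
$$\|\tilde U-U\|_{\rm op}\le\epsilon:=\tfrac12(2/3)^{d/2}.$$
By Lemma 9, $5^{-d}\Pi$ is one further admissible factor. The total depth is at most $CQ^{2d}\log^2T$.

The factors arising from $O_\tau$ depend only on $\tau$, and the others depend only on $i$. After padding with identities, their positions depend on neither. Put the former into the coefficients in (4) and the latter into $x_i$, filling the remaining entries with $1$. This gives $F_\tau(x_i)=5^{-d}S_n(\tilde U\Pi)$. Set $y_i=5^{-d}S_n(\Pi)$.

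The function $S_n(\Pi)$ is a sum of $A^{d-1}$ translates of the nonnegative function $\prod_l\kappa_T(z_l)/T$. Since $\int(\kappa_T/T)^2\ge2/(3T)$, we have
$$\|y_i\|_{L^2}^2\ge5^{-2d}(2/3)^d\alpha .$$
Moreover, $|F_\tau(x_i)(z)-\tau_iy_i(z)|\le5^{-d}\epsilon\|\Pi u_z\|$. The right-hand side has $L^2$ norm $5^{-d}\epsilon\sqrt\alpha\le\frac12\|y_i\|_{L^2}$. Finally, (2) gives $\tau_i\operatorname{Re}\int F_\tau(x_i)\ge5^{-d}(1-\epsilon)\alpha$. ∎

### Proof of Theorem 8

We use exact amplitude amplification (Brassard et al., 2002, Section 2.1). It states that if $e$ is a unit vector and $P$ is an orthogonal projection with $\|Pe\|=\beta>0$, then $O(1/\beta)$ factors of the forms $\mathrm e^{\mathrm i\vartheta ee^*}$ and $\mathrm e^{\mathrm i\vartheta P}$ map $e$ to $Pe/\beta$, up to a phase.

First work in dimension one with truncation parameter $T$. Take $e=e_0=T^{-1/2}\sum_a\xi_a$ and $P=\xi_a\xi_a^*+\xi_b\xi_b^*$ with $a\ne b$. Each factor costs $O(\log T)$ gates, because $e_0e_0^*=G_0\xi_0\xi_0^*G_0^*$.

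Conjugating $I-2e_0e_0^*$ by the amplification gives the reflection along $\xi_a+\xi_b$. Multiplying by $I-2P$ gives the transposition of the two sites. Thus every permutation of the sites costs at most $CT^{3/2}\log T$ gates.

Now use the code from the proof of Lemma 10 with $\nu=3d$, so that $Q^d=T^{1/3}$ and $K\ge cT^d$. For an index $i$ and $\lambda\in(\mathbb F^\times)^d$, let $V_\lambda$ permute the sites by $a_l\mapsto i_l+\lambda_l(a_l-i_l)$ in each coordinate. It is a tensor product of one-dimensional permutations. By (14),
$$\prod_\lambda V_\lambda^*O_\tau V_\lambda=\tau_iI .$$
This product has at most $CT^{11/6}\log T\le CT^2$ gates. Apply (7) and separate the factors as in Lemma 10. At depth $C_1T^4$, with $C_1\ge1$ depending only on $d$, we obtain $\|F_\tau(x_i)-\tau_i\|_{\mathcal A}\le1/2$.

Choose the largest admissible $T=Q^{3d}$ with $C_1T^4\le L$. If there is none, the theorem is vacuous for small enough $c$. Otherwise, $T$ divides $n$, so (3) applies, and $K\ge c'L^{d/4}\ge2N$ for small enough $c$.

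Take $\tau$ uniformly, and let $(X,Y)$ be uniform on the pairs $(x_i,\tau_i)$. At least half of the inputs are unobserved, so every algorithm has mean risk at least $1/2$. Since $\mathcal R(F_\tau)\le1/4$, the claim follows. ∎
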